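# LARGE SAMPLE THEORY FOR BIASED SAMPLING MODELS WHOSE WEIGHTS DEPEND ON THE UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Gilbert [*Ann. Statist.* **28** (2000) 151–194] proved efficiency of the maximum likelihood estimator (MLE) of $(\theta,G)$ in biased sampling models with parametric weights. He also observed that Cox's model has this form if the weights may depend on $G$. We develop the theory for such weights, on a sample space with no order or topology.

Suppose that $\theta$ ranges over a compact convex set, that the log weights are bounded, and that the true parameter is interior, is identified and has a one-to-one score operator. Suppose also that the log weights have bounded first derivatives and a uniform Taylor remainder of order $\beta>3/2$, with $G$ measured in *total variation*. Then the MLE over distributions supported by the data is asymptotically Gaussian and efficient, and the likelihood ratio statistic for $\theta$ is asymptotically chi-squared. No entropy condition, concavity or unbiased sample is needed. The exponent is sharp: at $\beta=3/2$ the MLE can be asymptotically biased, and for $1<\beta<3/2$ there are models in which no estimator is $\sqrt n$-consistent.

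We also show that the law of the winner in a random pool of candidates determines $G$, under any known rule that always picks a winner and in which an extra rival never helps. This gives efficient estimation in a regression model with bounded covariates, of which Cox's model and the generalized logistic regression model are two special cases.

*Key words and phrases.* Asymptotic efficiency, Cox model, nonparametric maximum likelihood, selection bias, total variation, Vardi's estimator, von Mises calculus.

## 1. Introduction: population-dependent selection and the MLE

In the model of Vardi (1985), a member $y$ of a population with distribution $G$ enters sample $i$ with probability proportional to a known weight $w_i(y)$. Gill, Vardi and Wellner (1988) proved that the MLE of $G$ is efficient. Gilbert, Lele and Vardi (1999) let the weights depend on a parameter $\theta$. Gilbert (2000) then established efficiency of the joint MLE when one sample is unbiased and the log profile likelihood is concave.

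In these models the weight of $y$ does not depend on the rest of the population, which rules out selection by competition. In his closing section, Gilbert (2000) points out that the proportional hazards model is a biased sampling model with the $G$-dependent weights $(1-G(y))^{\exp(\theta_i)-1}$, and he relates this to the similar behavior of the two MLEs. The two theories nevertheless rest on different special structures. One reduces to finitely many normalizing constants, and the other uses the order of the time axis. We give one theorem for both, and find exactly how smoothly the weights must depend on $G$ for it to hold.

Let $\mathbf Y$ and $\mathbf I$ carry countably generated $\sigma$-fields, with the points of $\mathbf Y$ measurable. We observe i.i.d. records $X_j=(I_j,Y_j)$, $j=1,\dots,n$. Here $I_j\in\mathbf I$ is a sample label or covariate. The value $Y_j$ lies in $\mathbf Y\cup\{\partial\}$, where $\partial$ means that no member of the population was seen. The parameter is $\eta=(\theta,G)\in\Theta\times\mathbf G$, where $\Theta\subset R^d$ is compact and convex ($d=0$ is allowed) and $\mathbf G$ is the set of all probability measures on $\mathbf Y$. The model is

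$$
P_\eta(di,dy)=w(i,y,\theta,G)\,K(y,di)\,(G+\delta_\partial)(dy), \tag{1.1}
$$

and $P_\eta$ is assumed to be a probability measure for every $\eta$.

The function $w$ is known and includes any normalizing constants. The finite kernel $K$ is fixed but need not be known. We assume that $K(y,\mathbf I)$ is bounded away from $0$ and $\infty$ on $\mathbf Y$, while $K(\partial,\cdot)$ may be zero. For $s$ samples with stratum probabilities $\lambda_i$, take $K(y,\{i\})=\lambda_i$, $K(\partial,\cdot)=0$ and $w=w_i/\int w_i\,dG$. The true parameter $\eta_0=(\theta_0,G_0)$ has $\theta_0$ in the interior of $\Theta$.

EXAMPLE 1.1 (Selection from a pool). A pool contains $m$ independent candidates from $G$ with probability $q_m$. A measurable randomized rule, which ignores the order in which candidates are listed, selects at most one of them. Let $\sigma(y\mid S)$ be the probability that $y$ is selected when its rivals are $S$. The selected candidate has the subprobability law

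$$
\Gamma(G)(dy)=\Big\{\sum_{m\ge1}m\,q_m\int\sigma(y\mid v_1,\dots,v_{m-1})\,dG^{m-1}(v)\Big\}\,G(dy). \tag{1.2}
$$

Pools of size one give Vardi's model. Larger pools describe an accepted job offer, a winning bid, or the preferred one of several images or molecules.

EXAMPLE 1.2 (Competing strains in a vaccine trial). A subject with covariate $i$ is challenged by a Poisson process of viruses with intensity

$$
\Lambda_i(dy)=a(i,y)\exp\{\theta^Tz(i,y)\}\,G(dy). \tag{1.3}
$$

The functions $a$ and $z$ are known, and the first coordinate of $z$ is $1$. If there is no virus, then $Y=\partial$. Otherwise a known rule selects the virus that founds the infection.

If the rule chooses uniformly, the strain among infected subjects follows Gilbert's generalized logistic regression model. If $y$ is a time, $a$ is an at-risk indicator and the earliest point wins, we obtain Cox's model. Other rules allow competition by fitness among whole viral sequences.

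**1.1. Smoothness and identifiability.** Write $\|\mu\|$ for the total variation norm of a signed measure, and put $\|\eta'-\eta\|=|\theta'-\theta|+\|G'-G\|$. Let $1<\beta\le2$. A function $\Phi(x,\eta)$ is *$\beta$-smooth* if there are functions $\dot\Phi_1(x,\eta)\in R^d$ and $\dot\Phi_2(x,\eta,v)\in R$ and a constant $B$ with the following properties. The functions $\Phi,\dot\Phi_1,\dot\Phi_2$ are jointly measurable and bounded by $B$, and for all $x,\eta,\eta'$,

$$
\Big|\Phi(x,\eta')-\Phi(x,\eta)-(\theta'-\theta)^T\dot\Phi_1(x,\eta)-\int\dot\Phi_2(x,\eta,v)\,d(G'-G)(v)\Big|\le B\|\eta'-\eta\|^\beta. \tag{1.4}
$$

We always center the derivative so that $\int\dot\Phi_2(x,\eta,v)\,dG(v)=0$. Our first hypothesis is:

**(S$_\beta$)** The log weight $\ell=\log w$ is $\beta$-smooth.

Put $P_0=P_{\eta_0}$, $u(x)=\dot\ell_1(x,\eta_0)$ and $k(x,v)=\dot\ell_2(x,\eta_0,v)$. On $\mathbf T=R^d\times L_2^0(G_0)$, define the score operator

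$$
A(t,h)(x)=t^Tu(x)+h(y)+\int k(x,v)h(v)\,dG_0(v),\qquad h(\partial)=0. \tag{1.5}
$$

The other two hypotheses are qualitative.

**(ID)** If $P_\eta=P_0$, then $\eta=\eta_0$.

**(NS)** If $A(t,h)=0$ a.s. $P_0$, then $(t,h)=0$.

**1.2. Maximum likelihood estimation.** The MLE $\hat\eta_n=(\hat\theta_n,\hat G_n)$ is any measurable global maximizer of

$$
L_n(\eta)=\prod_{j=1}^n w(X_j,\eta)\prod_{j:\,Y_j\ne\partial}G\{Y_j\} \tag{1.6}
$$

over $\theta\in\Theta$ and $G$ supported on the observed values. It exists by compactness as soon as some $Y_j\ne\partial$.

Our main result is that (S$_\beta$) with $\beta>3/2$, (ID) and (NS) make the MLE efficient, and that $3/2$ cannot be lowered. Beyond boundedness and measurability, nothing is assumed about how $w$ varies with $x$.

Total variation dominates the Kolmogorov and bounded Lipschitz norms, so (1.4) is weaker than the same bound in either of them. It may appear too weak to be of use, because $\|\hat G_n-G_0\|=2$ for every $n$ when $G_0$ has no atoms.

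The general approaches to efficiency of the MLE due to Gill (1989), van der Vaart (1995) and Murphy and van der Vaart (2000) require differentiability in a norm in which the estimator converges, or Donsker conditions on the scores. Gilbert (2000, Section 3) reports that he could verify van der Vaart's hypotheses only for $\mathbf Y=R$. For $G$-dependent weights, the closest general result is that of Zeng and Lin (2010), which builds on Murphy (1995). It assumes analogues of (ID) and (NS), and it relies on bounded variation along a time axis.

These theories are wider than ours in other directions. Gilbert allows some unbounded and vanishing weights. Zeng and Lin allow several events per subject and need no prior bound on the cumulative hazard.

The paper is arranged as follows. Section 2 treats identifiability under competition. Section 3 explains the method and fixes notation, and Section 4 gives the information bound. The limit theorems and their sharpness are in Section 5, applications in Section 6 and proofs in Section 7. Section 8 lists open problems.

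## 2. Identifiability under competition

Following the usage in choice theory [Block and Marschak (1960)], call a rule *regular* if adding a candidate to a pool never increases the selection probability of another candidate, nor the probability that nobody is selected. Choosing the candidate with the highest random utility is regular. Any way of choosing one of two candidates, transitive or not, is regular on pools of size at most two.

THEOREM 2.1. *In Example* 1.1, *suppose that the rule is regular and that $\Gamma(G)(\mathbf Y)>0$ for all $G$. Put $\bar\Gamma(G)=\Gamma(G)/\Gamma(G)(\mathbf Y)$.*

(a) *The map $\bar\Gamma$ is one-to-one on $\mathbf G$.*

(b) *If the rule selects somebody from every nonempty pool, then*

$$
\tfrac12\|\Gamma(G)-\Gamma(G')\|\ge\sum_{m\ge1}q_m\big(\tfrac12\|G-G'\|\big)^m .
$$

(c) *Suppose $\sum mq_m<\infty$. If $h$ is bounded, $Gh=0$ and $Gh^2>0$, then $\tau\mapsto\bar\Gamma((1+\tau h)G)\{h>0\}$ has a strictly positive derivative at $0$.*

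Equality holds in (b) when the largest candidate wins, $G=(1-\varepsilon)\delta_2+\varepsilon\delta_1$ and $G'=(1-\varepsilon)\delta_2+\varepsilon\delta_0$.

REMARK 2.1. The principle that substitution yields invertibility is due, for finitely many goods, to Berry, Gandhi and Haile (2013) and their predecessors. For pools of size two from a finite set, injectivity was proved by Ganikhodzhaev (1993). Wu and Xin (2024) invert a related selection model by a contraction argument.

## 3. Preliminaries: the approach

We compare $\hat G_n$ with a discrete measure $G_n$ on the same points, the inverse-weighted empirical measure that one would use if the true weights were known. These two measures turn out to be close in total variation, so (1.4) can be applied between them.

To pass from $G_n$ to $G_0$, we insert the observations one at a time. Each of the $n$ steps has size $O(1/n)$, so the Taylor remainders add up to $O(n^{1-\beta})$. This device comes from work on mean-field limits [Chassagneux, Szpruch and Tse (2022)]. Jourdain and Tse (2021) used it, with the same exponent $3/2$, to prove a central limit theorem for a fixed functional of the empirical measure.

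The MLE raises a further difficulty, since its $n$ masses are fitted to the data. We obtain uniform control by randomly rounding the masses, a form of Maurey's sampling argument [Pisier (1981)]. At distance $r$ from $G_n$, the resulting error is about $r^{\beta+1/2}$. This is negligible against the curvature $r^2$ of the log likelihood when $\beta>3/2$.

Results without entropy conditions are also known for one special concave problem of this kind, entropic optimal transport with a bounded cost. See Rigollet and Stromme (2025) and González-Sanz and Hundrieser (2023).

**3.1. Notation.** Write $\ell_\eta=\ell(\cdot,\eta)$ and $\ell_0=\ell_{\eta_0}$. Let $\bar w(y)=\int w(i,y,\eta_0)K(y,di)$, which is bounded away from $0$ and $\infty$ on $\mathbf Y$. The law of $Y$ is $F=\bar w\,(G_0+\delta_\partial)$. Let $\mathbb P_n$ and $\mathbb F_n$ be the empirical measures of the $X_j$ and of the $Y_j$. Define

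$$
G_n(dy)=\frac{1_{\mathbf Y}(y)\,\mathbb F_n(dy)/\bar w(y)}{\mathbb F_n(1_{\mathbf Y}/\bar w)},\qquad
\eta_n=(\theta_0,G_n),\qquad
\bar P_n(di,dy)=P_0(di\mid y)\,\mathbb F_n(dy).
$$

Given $Y_1,\dots,Y_n$, the labels $I_j$ are independent and $\mathbb P_n$ has mean $\bar P_n$. We write $\|\cdot\|_n$ for the norm of $L_2(\bar P_n)$.

Define $b_n$ by $\bar w\,(G_n+\delta_\partial)=b_n\mathbb F_n$. It takes one value on $\mathbf Y$ and another at $\partial$, the latter being set to $1$ if $F\{\partial\}=0$. Both values are $1+O_P(n^{-1/2})$ and tend to $1$ almost surely.

Every candidate for the MLE has the form $\eta=(\theta_0+t,(1+h)G_n)$ with $h>-1$. We identify it with $\delta=(t,h)$ in $\mathbf T_n=R^d\times L_2^0(G_n)$. The inner product of $\mathbf T_n$ is $\langle\cdot,\cdot\rangle_n$ and its norm is $|\cdot|_n$. The MLE corresponds to $\hat\delta=(\hat t,\hat h)$, and $\|h\|_\infty$ means $\max_j|h(Y_j)|$. Put

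$$
R_\eta=\frac{dP_\eta}{d\bar P_n}=b_n(1+h)e^{\ell_\eta-\ell_0},\qquad
D_n(\eta)=\bar P_n(R_\eta-1-\log R_\eta). \tag{3.1}
$$

Since $\bar P_nR_\eta=1$, the quantity $D_n(\eta)$ is a Kullback–Leibler divergence. Since $\mathbb P_n-\bar P_n$ annihilates functions of $y$ alone,

$$
\frac1n\log\frac{L_n(\eta)}{L_n(\eta_n)}=D_n(\eta_n)-D_n(\eta)+(\mathbb P_n-\bar P_n)(\ell_\eta-\ell_{\eta_n}). \tag{3.2}
$$

## 4. Information bounds

For $f\in L_2(P_0)$, put

$$
f^\sharp(v)=\bar w(v)\,E_0[f(X)\mid Y=v]+P_0\{f\,k(\cdot,v)\},\qquad v\in\mathbf Y. \tag{4.1}
$$

By Fubini's theorem, the adjoint of $A$ is $A^*f=(P_0(fu),\,f^\sharp-G_0f^\sharp)$.

THEOREM 4.1 (Information bound). *Assume* (S$_\beta$) *for some $\beta>1$, and* (NS). *Then $A^*A$ has a bounded inverse. For $c\in R^d$ and $f\in L_2(G_0)$, the efficient influence function of $\psi(\eta)=c^T\theta+Gf$ is*

$$
\varphi=A\gamma,\qquad \gamma=(A^*A)^{-1}(c,\,f-G_0f). \tag{4.2}
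$$

*If $f$ is bounded, so are $\gamma$ and $\varphi$.*

The bound $P_0\varphi^2$ is computed with $K$ known. The MLE does not use $K$, so ignorance of $K$ costs nothing when the MLE attains the bound.

## 5. Asymptotic behavior of $(\hat\theta_n,\hat G_n)$

**5.1. Consistency.**

THEOREM 5.1. *Assume* (S$_\beta$) *for some $\beta>1$, and* (ID). *Then*

$$
\hat\theta_n\to_P\theta_0,\qquad\max_{j:\,Y_j\neq\partial}\Big|\frac{\hat G_n\{Y_j\}}{G_n\{Y_j\}}-1\Big|\to_P0 .
$$

*In particular, $\hat G_nf\to_PG_0f$ for every $f\in L_1(G_0)$.*

**5.2. Asymptotic distributions.**

THEOREM 5.2 (Efficiency). *Assume* (S$_\beta$) *for some $\beta>3/2$,* (ID) *and* (NS).

(a) $|\hat\theta_n-\theta_0|+\|\hat G_n-G_n\|=O_P(n^{-1/2})$.

(b) *For every $c\in R^d$ and $f\in L_2(G_0)$, with $\varphi$ as in* (4.2),

$$
c^T(\hat\theta_n-\theta_0)+(\hat G_n-G_0)f=\mathbb P_n\varphi+o_P(n^{-1/2}).
$$

*Thus the MLE is regular and efficient.*

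(c) *Let $\mathbf H$ be a class of functions with envelope in $L_2(G_0)$ such that $\{f1_{\mathbf Y}/\bar w:f\in\mathbf H\}$ is $F$-Donsker. Then $\sqrt n(\hat\theta_n-\theta_0,\hat G_n-G_0)$ converges in $R^d\times l^\infty(\mathbf H)$ to a tight centered Gaussian process with the covariances given by* (b).

The Donsker condition in (c) concerns only the functions at which $\hat G_n$ is evaluated.

THEOREM 5.3 (Likelihood ratio and bootstrap). *Assume the hypotheses of Theorem* 5.2.

(a) *Let $\hat G_n^0$ maximize* (1.6) *with $\theta$ fixed at $\theta_0$. Then $2\log\{L_n(\hat\eta_n)/L_n(\theta_0,\hat G_n^0)\}\to_d\chi^2_d$.*

(b) *Let $\omega_j$ be i.i.d. multipliers, independent of the data and bounded away from $0$ and $\infty$, with mean $1$ and variance $\varsigma^2>0$. Let $\hat\eta_n^*$ maximize the log likelihood with its $j$th term multiplied by $\omega_j$. For $\psi$ as in Theorem* 4.1, *the conditional law of $\sqrt n\{\psi(\hat\eta_n^*)-\psi(\hat\eta_n)\}/\varsigma$ converges in probability to $N(0,P_0\varphi^2)$.*

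**5.3. Sharpness of the exponent.** For $1\le\beta\le2$, let $J_\beta(G)=\sum_yG\{y\}^\beta$. Consider two equally likely samples on $\mathbf Y=[0,1]$, with $\Theta=[-3,3]$ and unnormalized weights

$$
w_1(y,\theta,G)=\exp\{(\theta+J_\beta(G))\,y\},\qquad w_2=1. \tag{5.1}
$$

THEOREM 5.4. *For $\beta>1$, model* (5.1) *satisfies* (S$_\beta$), *and it satisfies* (ID) *and* (NS) *whenever $G_0$ is not a point mass. For $\beta=1$, its log weight is Lipschitz in $\eta$.*

(a) *Let $\theta_0=0$ and let $G_0$ be uniform. There are statistics $\hat\vartheta_n$, with $\sqrt n\,\hat\vartheta_n$ asymptotically centered normal, such that $\hat\theta_n\le\hat\vartheta_n-n^{1-\beta}$. Hence the MLE is inconsistent if $\beta=1$, is not $\sqrt n$-consistent if $\beta<3/2$, and is not efficient if $\beta=3/2$.*

(b) *Let $1<\beta<3/2$. For every sequence of estimators $T_n$ there is an $\eta_0$, satisfying* (ID) *and* (NS) *and with $\theta_0$ interior, at which $\sqrt n(T_n-\theta_0)$ is not bounded in probability.*

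So below $3/2$ a finite information bound need not be attainable by any method. This is the phenomenon found in other models by Ritov and Bickel (1990). Part (b) rests on a lower bound for estimating $J_\beta$ due to Jiao, Venkat, Han and Weissman (2015).

## 6. Examples and applications

The class of $\beta$-smooth functions is closed under sums and products. It is also closed under composition with a function having two bounded derivatives on an interval that contains the range, and under integration of a variable against $G$. Each of these follows directly from (1.4).

EXAMPLE 6.1 (Example 1.1 continued). Let the pool sizes and the rule depend on $(i,\theta)$, and suppose that only selected candidates are recorded. Assume that $q_m\sigma$ and its first two $\theta$-derivatives are bounded by constants $c_m$ with $\sum m^3c_m<\infty$. Assume also that the expression in braces in (1.2) is bounded away from zero, uniformly in $(i,y,\eta)$.

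An integral against $G^{m-1}$ of a kernel bounded by $1$ has a derivative bounded by $2m$ and a Taylor remainder at most $m^2\|G'-G\|^2$. Hence (S$_2$) holds.

Now suppose that the rules are regular. A function $h$ with $A(0,h)=0$ is bounded, by (1.5), so Theorem 2.1(c) forces $h=0$. By Theorem 2.1(a), $G$ is identified once $\theta$ is. For known rules, Theorems 5.1–5.3 therefore apply with no further condition. For unknown $\theta$, they apply if $\theta_0$ is identified and no score $t^Tu$ with $t\neq0$ is also a score for $G$.

Pools of size one give the $s$-sample model in which every weight may depend on $\theta$. For weights bounded away from $0$ and $\infty$, and under the conditions just stated, this answers the multiple-sample part of Problem 8.1 of Gilbert (2000).

EXAMPLE 6.2 (Example 1.2 continued). Here all three hypotheses follow from boundedness and a condition excluding collinearity. Let $\lambda$ be the law of the covariate.

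THEOREM 6.1. *In* (1.3), *suppose that $z$ is bounded, $0\le a\le1$ and $\inf_y\int a(i,y)\,d\lambda(i)>0$. Suppose that the known rule, which may depend measurably on $i$, is regular and selects from every nonempty pool. Suppose finally that $t^Tz(i,y)$ equals a function of $y$ alone, almost everywhere for $a\cdot(\lambda\times G_0)$, only if $t_2=\dots=t_d=0$. Then* (S$_2$), (ID) *and* (NS) *hold, and so do the conclusions of Theorems* 5.1–5.3.

For Cox's model, with ties broken at random, (1.6) is the exact likelihood of a discrete baseline hazard, as studied by Bailey (1984).

## 7. Proofs

Constants $c,C$ are positive and do not depend on $n$. In the asymptotic arguments we work on the event that $\mathbb F_n$ gives each of $\mathbf Y$ and $\{\partial\}$ between half and twice its $F$-mass. The complement has exponentially small probability. On this event $c\le b_n\le C$, and each observation in $\mathbf Y$ contributes a mass between $c/n$ and $C/n$ to $G_n$.

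PROOF OF THEOREM 2.1. Fix a measurable set $U$. For a pool $S$, let $\pi(S)$ be the probability that a member of $U$ is selected.

Adding a candidate $v\notin U$ cannot increase $\pi$, by regularity. Adding a candidate $v'\in U$ cannot increase $1-\pi$, which is the probability of selecting nobody or a member of $U^c$. Hence

$$\pi(S+v)\le\pi(S)\le\pi(S+v').$$

Let $\mu,\nu^+,\nu^-$ be probability measures with $\nu^+(U)=\nu^-(U^c)=1$. For $0<\varepsilon\le1$, put

$$
G^p=(1-\varepsilon)\mu+\varepsilon\{p\nu^++(1-p)\nu^-\},\qquad0\le p\le1 .
$$

Condition on the pool size $m$ and on the number $l$ of candidates drawn from the part in braces. The probability of selecting from $U$ is then $\sum_j\pi_j\binom ljp^j(1-p)^{l-j}$, where $\pi_j$ is that probability when $j$ of the $l$ candidates come from $\nu^+$. We have just shown that $\pi_j$ is nondecreasing in $j$. So this polynomial is nondecreasing, and its derivative is positive on $(0,1)$ if $\pi_l>\pi_0$.

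When $l=m$ we have $\pi_0=0$. Moreover $\pi_m>0$ for some $m$ with $q_m>0$, because $\Gamma(\nu^+)(\mathbf Y)>0$. Thus $\Gamma(G^p)(U)$ is strictly increasing in $p$. By symmetry, $\Gamma(G^p)(U^c)$ is strictly decreasing.

Any two distinct measures can be written $G=G^1$ and $G'=G^0$, with $\varepsilon=\|G-G'\|/2$, by the Hahn decomposition. If $\Gamma(G)=\kappa\Gamma(G')$, the set $U$ gives $\kappa>1$ and the set $U^c$ gives $\kappa<1$. This proves (a).

In (b), the terms with $l=m$ have $\pi_0=0$ and $\pi_m=1$. They contribute $\sum_{m\ge1}q_m\varepsilon^m$ to $\Gamma(G)(U)-\Gamma(G')(U)$, and the other terms contribute nonnegative amounts. The two measures have equal mass, so (b) follows.

For (c), take $U=\{h>0\}$ and $\nu^\pm\propto h^\pm G$. Since $h$ is bounded, $G=G^{1/2}$ for some small $\varepsilon$ and some $\mu$, and then $(1+\tau h)G=G^{1/2+c\tau}$. The condition $\sum mq_m<\infty$ permits termwise differentiation. At $p=1/2$, both $\Gamma(G^p)(U)$ and $\Gamma(G^p)(U^c)$ are positive. The first has a positive derivative and the second a negative one, which gives (c). □

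PROOF OF THEOREM 4.1. The map $h\mapsto h(Y)$ from $L_2^0(G_0)$ to $L_2(P_0)$ is bounded and bounded below. The other terms in (1.5) define a compact operator, because $k$ is bounded.

Suppose that unit vectors $\delta_m\in\mathbf T$ had $A\delta_m\to0$. By (NS) they would converge weakly to zero. Then their $R^d$ parts and the compact terms would tend to zero in norm, and hence so would their $h$ parts. This is a contradiction, so $A$ is bounded below and $A^*A$ is invertible.

For bounded $h$, the path $(\theta_0+\tau t,(1+\tau h)G_0)$ has log density ratio $\tau A(t,h)+O(|\tau|^\beta)$, uniformly in $x$. It is therefore differentiable in quadratic mean with score $A(t,h)$, and the tangent space is the range of $A$. The derivative of $\psi$ along the path is $c^Tt+G_0(fh)=P_0\{\varphi A(t,h)\}$. As $\varphi$ lies in the tangent space, it is the efficient influence function.

Finally, if $\gamma=(t,g)$, the second component of $A^*A\gamma$ is $\bar wg$ plus a bounded function. So $g$ is bounded when $f$ is. □

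We next record some properties of a $\beta$-smooth function $\Phi$, suppressing $x$. It is Lipschitz in $\eta$. Extend it to positive measures by $\Phi(\theta,\mu)=\Phi(\theta,\mu/\|\mu\|)$. On measures whose masses lie in a fixed compact subinterval of $(0,\infty)$, the extension satisfies (1.4) with a new constant and with derivative $\dot\Phi_2(\theta,\mu/\|\mu\|,v)/\|\mu\|$. In particular, for $0<\tau\le1$,

$$
\dot\Phi_2(\theta,\mu,v)=\frac{\Phi(\theta,\mu+\tau\delta_v)-\Phi(\theta,\mu)}{\tau}+O(\tau^{\beta-1}). \tag{7.1}
$$

The analogous formula holds for $\dot\Phi_1$ at $\theta_0$. Optimizing over $\tau$ shows that $\dot\Phi_2$ is Hölder continuous in $\eta$ with exponent $1-1/\beta$, uniformly in $(x,v)$.

Let $\xi_1,\dots,\xi_N$ be independent random signed measures with mean zero. Suppose that the sums $\mu_l=\mu_0+\xi_1+\dots+\xi_l$ are positive, with masses in a fixed compact subinterval of $(0,\infty)$. Telescoping gives

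$$
\Phi(\theta,\mu_N)-\Phi(\theta,\mu_0)=\sum_{l=1}^N\int\dot\Phi_2(\theta,\mu_{l-1},v)\,d\xi_l(v)+O\Big(\sum_{l=1}^N\|\xi_l\|^\beta\Big), \tag{7.2}
$$

and the first sum is a martingale. Take $\mu_0=Q$ and $\xi_l=(\delta_{V_l}-Q)/N$, with $V_l$ i.i.d. $Q$. Taking expectations gives, uniformly in $Q\in\mathbf G$,

$$
\Phi(\theta,Q)=\int\Phi\Big(\theta,\frac1N\sum_{l=1}^N\delta_{v_l}\Big)\,dQ^N(v)+O(N^{1-\beta}). \tag{7.3}
$$

For bounded $f$, the function $\eta\mapsto P_\eta f$ is $\beta$-smooth. By the product rule, its $G$-derivative at $\eta_0$ is $f^\sharp$ up to a constant. For $f=1$ this derivative must be constant, so

$$
\bar w(v)+P_0k(\cdot,v)=F(\mathbf Y),\qquad v\in\mathbf Y. \tag{7.4}
$$

Write $[Z]_q=(E|Z|^q)^{1/q}$ and $\epsilon_n=n^{-1/2}+n^{1-\beta}$.

LEMMA 7.1. *Let $\Phi$ be $\beta$-smooth and let $q\ge2$. Uniformly in $x$ and $v$:*

(a) $[\Phi(x,\eta_n)-\Phi(x,\eta_0)]_q\le C\epsilon_n$;

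(b) $[\dot\Phi_1(x,\eta_n)-\dot\Phi_1(x,\eta_0)]_q+[\dot\Phi_2(x,\eta_n,v)-\dot\Phi_2(x,\eta_0,v)]_q\le C\epsilon_n^{1-1/\beta}$.

*Both bounds remain true with $x=X_j$ and $v=Y_l\in\mathbf Y$. If $\beta>3/2$, then for fixed $x$:*

(c) $\Phi(x,\eta_n)-\Phi(x,\eta_0)=\int\dot\Phi_2(x,\eta_0,v)\,d(G_n-G_0)(v)+o_P(n^{-1/2})$.

PROOF. Condition on the set of indices with $Y_j\ne\partial$, and call the corresponding values $V_1,\dots,V_m$. Then $m\ge cn$, and the $V_l$ are i.i.d. with law $\bar wG_0/F(\mathbf Y)$. Take

$$
\mu_0=G_0,\qquad \xi_l=m^{-1}\{F(\mathbf Y)\,\delta_{V_l}/\bar w(V_l)-G_0\}.
$$

Then $\mu_m=\|\mu_m\|G_n$ and $[\,\|\mu_m\|-1]_q\le Cn^{-1/2}$.

Apply (7.2) starting from $G_0+\nu$, where $\nu$ is any fixed positive measure of mass at most $1$. The martingale increments are $O(1/n)$, so Azuma's inequality gives

$$
[\Phi(\theta,\mu_l+\nu)-\Phi(\theta,G_0+\nu)]_q\le C\epsilon_n,\qquad l\le m,\ \theta\in\Theta .
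$$

This proves (a). Combining it with (7.1) at $\tau=\epsilon_n^{1/\beta}$ gives the bound in (b) with any $\mu_l$ in place of $G_n$, and hence (b) itself.

For (c), replace $\dot\Phi_2(\theta_0,\mu_{l-1},\cdot)$ by $\dot\Phi_2(\eta_0,\cdot)$ in (7.2). The error is a martingale with variance at most $Cn^{-1}\epsilon_n^{2-2/\beta}=o(1/n)$. The remainder in (7.2) is $O(n^{1-\beta})=o(n^{-1/2})$. What is left is $\|\mu_m\|\int\dot\Phi_2(\eta_0,v)\,d(G_n-G_0)(v)$, which proves (c).

Finally, replace $X_j$ and $X_l$ by independent copies when forming $G_n$. This changes $G_n$ by $O(1/n)$ in total variation. It therefore changes $\Phi$ by $O(1/n)$ and, by (7.1), its derivatives by $O(n^{-(1-1/\beta)})$. Now apply (a) and (b) conditionally on $(X_j,X_l)$. □

Put $u_n=\dot\ell_1(\cdot,\eta_n)$ and $k_n=\dot\ell_2(\cdot,\eta_n,\cdot)$. Since $\bar P_n$ is the conditional mean of $\mathbb P_n$, the lemma gives

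$$
\|R_{\eta_n}-1\|_n=O_P(\epsilon_n),\qquad
\|u_n-u\|_n^2+\iint(k_n-k)^2\,d\bar P_n\,dG_n\to_P0. \tag{7.5}
$$

A union bound with $q$ large also gives

$$
\max_{j,l}|k_n(X_j,Y_l)-k(X_j,Y_l)|\to_P0. \tag{7.6}
$$

Fix a countable algebra $\mathcal A$ that generates the $\sigma$-field of $\mathbf Y$.

LEMMA 7.2. *Let $\Phi$ be $\beta$-smooth. Outside one null set the following holds. Suppose that, along a subsequence, $\theta_n\to\theta$ and probability measures $Q_n\le CG_n$ converge on $\mathcal A$ to a probability measure $Q\le CG_0$. Then, along that subsequence,*

$$\bar P_n|\Phi(\cdot,\theta_n,Q_n)-\Phi(\cdot,\theta,Q)|\to0 .$$

PROOF. By the Lipschitz property we may take $\theta_n=\theta$ in a countable dense subset of $\Theta$. Fix $N$, and let $\kappa(x,v)$ be the integrand in (7.3). Choose a finite sum $\kappa'$ of terms $f(x)1_{U_1\times\dots\times U_N}(v)$, with $f$ bounded and $U_l\in\mathcal A$, such that $\int|\kappa-\kappa'|\,d(P_0\times G_0^N)<\varepsilon$.

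By the strong law for V-statistics with bounded kernels, the integrals of $|\kappa-\kappa'|$ against $\bar P_n\times G_n^N$ and against $\bar P_n\times G_0^N$ are eventually less than $\varepsilon$, almost surely. Also $\int\kappa'\,d(Q_n^N-Q^N)\to0$ uniformly in $x$. So the upper limit in question is at most $2C^N\varepsilon+O(N^{1-\beta})$. Let $\varepsilon\to0$ along a sequence, and then let $N\to\infty$. Only countably many null sets have been used. □

PROOF OF THEOREM 5.1. *Step* 1. Let $G$ be supported on the data. By (7.3), $(\mathbb P_n-\bar P_n)\ell_{(\theta,G)}$ is within $CN^{1-\beta}$ of an average of values $(\mathbb P_n-\bar P_n)\ell_{(\theta',G')}$. Here $\theta'$ lies in a fixed $1/N$-net of $\Theta$, and $G'$ is the empirical measure of $N$ of the observed values, with repetition allowed.

There are at most $CN^dn^N$ such pairs, and they are determined by the $Y_j$. Apply Hoeffding's inequality conditionally on the $Y_j$, then let $n\to\infty$ and $N\to\infty$. We obtain

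$$\sup_\eta|(\mathbb P_n-\bar P_n)\ell_\eta|\to_P0,$$

the supremum being over candidates for the MLE. By (7.5), $D_n(\eta_n)\to_P0$. Hence (3.2) gives $D_n(\hat\eta_n)\to_P0$, and Pinsker's inequality gives

$$
\bar P_n|R_{\hat\eta_n}-1|\to_P0. \tag{7.7}
$$

*Step* 2. We show that $\|\hat\eta_n-\eta_n\|\to_P0$. Pass to a subsequence along which (7.7) holds almost surely, and fix an outcome outside the relevant null sets. It suffices to show that every further subsequence has a subsequence along which $\|\hat\eta_n-\eta_n\|\to0$.

Since $R_{\hat\eta_n}\ge c(1+\hat h)$, (7.7) implies $\hat G_n\{1+\hat h>2/c\}\to0$. Conditioning $\hat G_n$ on the complement of this set gives probability measures $Q_n\le CG_n$ with $\|Q_n-\hat G_n\|\to0$.

Extract a subsequence along which $\hat\theta_n\to\theta$ and $Q_n$ converges on $\mathcal A$. The limit is finitely additive and dominated by $CG_0$, so it extends to a probability measure $Q\le CG_0$.

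Let $f$ run through the indicators of a countable generating algebra of the space of records. Lemma 7.2, applied to $\eta\mapsto P_\eta f$, gives $P_{\hat\eta_n}f\to P_{(\theta,Q)}f$. On the other hand, (7.7) and the strong law give $P_{\hat\eta_n}f\to P_0f$. By (ID), $(\theta,Q)=\eta_0$.

Lemma 7.2, applied to $\ell$, now gives $\bar P_n|\ell_{\hat\eta_n}-\ell_0|\to0$. With (3.1) and (7.7), this yields $G_n|\hat h|\to0$, as required.

*Step* 3. For an observed value $v$, differentiate $\log L_n$ at $\tau=0$ along $(1-\tau)\hat G_n+\tau\delta_v$. Both signs of $\tau$ are allowed, because $\hat G_n\{v\}>0$. This gives

$$
\frac{\bar w(v)}{b_n\{1+\hat h(v)\}}=\frac{\mathbb F_n\{v\}}{\hat G_n\{v\}}=\mathbb F_n(\mathbf Y)-\mathbb P_n\dot\ell_2(\cdot,\hat\eta_n,v).
$$

Uniformly over observed $v$, the last term differs from $P_0k(\cdot,v)$ by $o_P(1)$. To see this, first replace $\hat\eta_n$ by $\eta_n$, using Step 2 and the Hölder continuity of $\dot\ell_2$. Then use (7.6). Finally apply Hoeffding's inequality to $(\mathbb P_n-P_0)k(\cdot,Y_l)$ conditionally on $X_l$, with a union bound over $l$.

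By (7.4), the right side is therefore $\bar w(v)+o_P(1)$ uniformly. Hence $\|\hat h\|_\infty\to_P0$. □

From here through the proof of Theorem 5.3, the hypotheses of Theorem 5.2 are in force. Define the sample score operator on $\mathbf T_n$ by

$$
A_n\delta(x)=t^Tu_n(x)+h(y)+\int k_n(x,v)h(v)\,dG_n(v).
$$

LEMMA 7.3. *For each fixed bounded $f$, uniformly in $\delta\in\mathbf T_n$,*

$$
\bar P_n(fA_n\delta)=\langle A^*f,\delta\rangle_n+o_P(1)|\delta|_n. \tag{7.8}
$$

*With probability tending to one, $c|\delta|_n\le\|A_n\delta\|_n\le C|\delta|_n$ for all $\delta\in\mathbf T_n$.*

PROOF. The left side of (7.8) is

$$
t^T\bar P_n(fu_n)+\int\Big[\frac{\bar w(v)}{b_n}E_0(f\mid Y=v)+\bar P_n\{fk_n(\cdot,v)\}\Big]h(v)\,dG_n(v).
$$

By (7.5) and Chebyshev's inequality, applied at $v=Y_l$ conditionally on $Y_l$, the bracket differs from $f^\sharp$ by $o_P(1)$ in $L_2(G_n)$. Also $\bar P_n(fu_n)\to_PP_0(fu)$. Since $G_nh=0$, this proves (7.8).

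The upper bound on $A_n$ is clear. For the lower bound, start from

$$
|\delta|_n\le C\|A_n\delta\|_n+C|t|+C\Big\|\int k_nh\,dG_n\Big\|_n .
$$

Approximate $k$ in $L_2(P_0\times G_0)$ by a finite sum of products of bounded functions. By (7.5) and the law of large numbers for V-statistics, this sum also approximates $k_n$ in $L_2(\bar P_n\times G_n)$. So there are finitely many fixed $\gamma_l\in\mathbf T$ and a constant $C_1$ such that

$$
|\delta|_n\le C\|A_n\delta\|_n+C_1\sum_l|\langle\gamma_l,\delta\rangle_n|+\{\tfrac14+o_P(1)\}|\delta|_n .
$$

By (NS), the set $\{A^*f:f\text{ bounded}\}$ is dense in $\mathbf T$. Choose bounded $f_l$ with $A^*f_l$ within $\varepsilon$ of $\gamma_l$. By (7.8),

$$
|\langle\gamma_l,\delta\rangle_n|\le\sup|f_l|\,\|A_n\delta\|_n+\{\varepsilon+o_P(1)\}|\delta|_n .
$$

Taking $\varepsilon$ small completes the proof. □

The next lemma replaces the usual entropy condition. Put

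$$
Z_n(\delta)=(\mathbb P_n-\bar P_n)\Big\{\ell_\eta-\ell_{\eta_n}-t^Tu_n-\int k_nh\,dG_n\Big\}.
$$

Call a random sequence $\delta=(t,h)\in\mathbf T_n$ *small* if $|t|+\|h\|_\infty\to_P0$.

LEMMA 7.4. *For every small sequence, $Z_n(\delta)=o_P(|\delta|_n^2+n^{-1})$.*

PROOF. Write $G_n=\sum_jg_j\delta_{Y_j}$, summing over the $j$ with $Y_j\ne\partial$, where $c/n\le g_j\le C/n$. Using the extension of $\ell$ to positive measures, define $Z_n(t,h)$ for every vector $(h_j)$ with $|h_j|\le1/2$, centered or not, through the measure $\sum_jg_j(1+h_j)\delta_{Y_j}$. The function in braces is bounded by $C(|t|+n^{-1}\sum|h_j|)^\beta$.

For an integer $N$ with $\sqrt n\le N\le n$, let $\mathcal S_N$ be the set of $(t,h)$ such that:

- $t\in n^{-2}\mathbb Z^d$, $|t|\le N/n$ and $\theta_0+t\in\Theta$;
- each $h_j$ lies in $\{0,\pm1/2\}$, and at most $N$ of them are nonzero.

Then $\log|\mathcal S_N|\le CN\log(en/N)$. Apply Hoeffding's inequality conditionally on the $Y_j$. Outside an event of probability at most $2e^{-N}$,

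$$
\max_{\mathcal S_N}|Z_n|\le C\Big(\frac Nn\Big)^{\beta}\Big\{\frac Nn\log\frac{en}N\Big\}^{1/2}\le C\Big(\frac Nn\Big)^{\kappa}, \tag{7.9}
$$

where $\kappa$ is a fixed number in $(2,\beta+1/2)$. Such a number exists because $\beta>3/2$. With probability tending to one, (7.9) holds for all $N$. We argue on that event.

Take any $(t,h)$ with $t$ near $0$ and $|h_j|\le1/2$, and put $r=n^{-1/2}+|t|+n^{-1}\sum|h_j|$. Rounding $t$ toward zero onto the grid changes $Z_n$ by $O(n^{-2})$.

Independently for each $j$, let $h_j^*$ equal $\mathrm{sign}(h_j)/2$ with probability $2|h_j|$, and $0$ otherwise. Write $E^*$ for expectation over this rounding. Then $E^*h_j^*=h_j$ and $E^*|h_j^*-h_j|^\beta\le2|h_j|$. Apply (7.2) with $\xi_j=g_j(h_j^*-h_j)\delta_{Y_j}$. The linear terms have mean zero, so

$$
|Z_n(t,h)-E^*Z_n(t,h^*)|\le Cn^{-\beta}\sum_j|h_j|\le Cn^{1-\beta}r .
$$

The number $N^*$ of nonzero $h_j^*$ is a sum of independent Bernoulli variables with mean at most $2nr$. The point $(t,h^*)$ lies in $\mathcal S_N$ for $N=\max(N^*,\lceil\sqrt n\rceil,\lceil n|t|\rceil)$, and $E^*N^3\le C(nr)^3$. Since $\kappa<3$, (7.9) gives

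$$
|Z_n(t,h)|\le C(r^\kappa+n^{1-\beta}r).
$$

For a small sequence we have $r\to_P0$ and $r\le C(|\delta|_n+n^{-1/2})$. As $\kappa>2$ and $n^{1-\beta}=o(n^{-1/2})$, the lemma follows. □

LEMMA 7.5. *Put $S_n\delta=(\mathbb P_n-P_{\eta_n})A_n\delta$. Then $|S_n\delta|\le O_P(n^{-1/2})|\delta|_n$ uniformly in $\delta$. For every small sequence,*

$$
\frac1n\log\frac{L_n(\eta)}{L_n(\eta_n)}=S_n\delta-\frac12\|A_n\delta\|_n^2+o_P(|\delta|_n^2+n^{-1}). \tag{7.10}
$$

PROOF. We have

$$
S_n\delta=(\mathbb P_n-\bar P_n)A_n\delta-\bar P_n\{(R_{\eta_n}-1)A_n\delta\}. \tag{7.11}
$$

The first term is $t^T(\mathbb P_n-\bar P_n)u_n+G_n(h\zeta_n)$, where $\zeta_n(v)=(\mathbb P_n-\bar P_n)k_n(\cdot,v)$. Given the $Y_j$, both $(\mathbb P_n-\bar P_n)u_n$ and $\zeta_n(v)$ have second moments at most $C/n$. The second term is controlled by (7.5). The Cauchy–Schwarz inequality now gives the first claim.

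Let $s=\log(R_\eta/R_{\eta_n})=\log(1+h)+\ell_\eta-\ell_{\eta_n}$. For a small sequence, $\sup|s|=o_P(1)$ and $\|s-A_n\delta\|_n=o_P(|\delta|_n)$. From (3.1),

$$
D_n(\eta)-D_n(\eta_n)=\bar P_n\{(R_{\eta_n}-1)s\}+\bar P_n\{R_{\eta_n}(e^s-1-s)\}.
$$

Dropping the factor $R_{\eta_n}$ from the last term costs at most $C\sup|s|\,\|s\|_n\|R_{\eta_n}-1\|_n$. Hence

$$
D_n(\eta)-D_n(\eta_n)=\bar P_n\{(R_{\eta_n}-1)A_n\delta\}+\tfrac12\|A_n\delta\|_n^2+o_P(|\delta|_n^2+n^{-1}).
$$

Substitute this in (3.2), and use Lemma 7.4 and (7.11). □

PROOF OF THEOREM 5.2. The sequence $\hat\delta$ is small by Theorem 5.1, and the left side of (7.10) is nonnegative at $\hat\delta$. With Lemma 7.3 this gives $|\hat\delta|_n=O_P(n^{-1/2})$, which implies (a).

Let $\gamma_n\in\mathbf T_n$ be random, with $|\gamma_n|_n=O_P(1)$ and with $\gamma_n/\sqrt n$ small. Compare $\hat\delta$ with $\hat\delta\pm\tau\gamma_n/\sqrt n$ in (7.10). For each $\tau>0$ we find

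$$
\tau\sqrt n\,\big|S_n\gamma_n-\bar P_n(A_n\hat\delta\,A_n\gamma_n)\big|\le\tfrac12\tau^2\|A_n\gamma_n\|_n^2+o_P(1).
$$

Since $\tau$ is arbitrary,

$$
\bar P_n(A_n\hat\delta\,A_n\gamma_n)=S_n\gamma_n+o_P(n^{-1/2}). \tag{7.12}
$$

First let $f$ be bounded. Take $\gamma=(t,g)$ and $\varphi$ from (4.2), and put $\gamma_n=(t,g-G_ng)$. Then $\|A_n\gamma_n-\varphi\|_n\to_P0$. This follows from (7.5) and from Lemma 7.1(a) applied to $\int k(x,v)g(v)\,dG(v)$.

By (7.8) and the identity $A^*\varphi=(c,f-G_0f)$, the left side of (7.12) is

$$
c^T\hat t+(\hat G_n-G_n)f+o_P(n^{-1/2}).
$$

The function $A_n\gamma_n-\varphi$ is determined by the $Y_j$. So (7.11), (7.5) and the conditional Chebyshev inequality give

$$S_n\gamma_n=\mathbb P_n\varphi-P_{\eta_n}\varphi+o_P(n^{-1/2}).$$

Now apply Lemma 7.1(c) to $\eta\mapsto P_\eta\varphi$. Since $P_0\varphi=0$ and $\varphi^\sharp-f$ is constant a.e. $G_0$, we get $P_{\eta_n}\varphi=(G_n-G_0)f+o_P(n^{-1/2})$. Substitution in (7.12) proves (b) for bounded $f$.

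For a general $f\in L_2(G_0)$,

$$
(\hat G_n-G_0)f=b_n(\mathbb F_n-F)\{(f-G_0f)1_{\mathbf Y}/\bar w\}+G_n(f\hat h), \tag{7.13}
$$

where $b_n$ denotes its value on $\mathbf Y$. The last term is at most $|\hat\delta|_n(G_nf^2)^{1/2}$ in absolute value. Apply (7.13) to the difference between $f$ and a truncation of $f$. Since $\varphi$ depends continuously on $f$ in $L_2$, (b) follows.

For (c), part (b) gives the finite-dimensional limits. After multiplication by $\sqrt n$, the first term of (7.13) is asymptotically equicontinuous for the $L_2(G_0)$ distance, by the Donsker hypothesis. So is the second, because $\sup_{f,f'\in\mathbf H}|(G_n-G_0)(f-f')^2|\to0$ in outer probability. Here we use the fact that the squares of a Donsker class with bounded means are Glivenko–Cantelli in probability [van der Vaart and Wellner (1996), Lemma 2.10.14]. □

PROOF OF THEOREM 5.3. (a) The preceding results also apply with $\theta$ fixed at $\theta_0$. So the restricted MLE $\hat\delta^0$ is small, is $O_P(n^{-1/2})$, and satisfies (7.12) for directions whose $R^d$ part is zero. Put $\Delta=\hat\delta-\hat\delta^0$. By (7.10), and by (7.12) with $\gamma_n=\sqrt n\Delta$, the likelihood ratio statistic is $n\|A_n\Delta\|_n^2+o_P(1)$.

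Let $\gamma^l=(A^*A)^{-1}(e_l,0)$, where $e_l$ is the $l$th unit vector, and center it as above to obtain $\gamma_n^l$. The $R^d$ parts of the $\gamma^l$ are the columns of the positive definite limiting covariance $\Sigma$ of $\sqrt n\,\hat t$. Put $\Delta'=\sum_l(\Sigma^{-1}\hat t)_l\gamma_n^l$. Then $\Delta-\Delta'$ has $R^d$ part zero.

Subtract the two versions of (7.12) in the direction $\sqrt n(\Delta-\Delta')$, and then use (7.8). This gives

$$
\|A_n\Delta\|_n^2=\bar P_n(A_n\Delta\,A_n\Delta')+o_P(n^{-1})=\hat t^T\Sigma^{-1}\hat t+o_P(n^{-1}),
$$

which proves (a).

(b) Replace $\mathbb P_n$ by $\sum\omega_j\delta_{X_j}/\sum\omega_j$, and form $\mathbb F_n$, $\bar P_n$ and $G_n$ from it. Condition on the pairs $(Y_j,\omega_j)$ wherever we conditioned on the $Y_j$. In Lemma 7.1, multiply each $\delta_{V_l}$ by its multiplier.

The increments remain independent with mean zero, all masses remain of order $1/n$, and (3.2) is unchanged. The proofs of Theorems 5.1 and 5.2 therefore give

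$$\psi(\hat\eta_n^*)-\psi(\eta_0)=n^{-1}\sum_j\omega_j\varphi(X_j)+o_P(n^{-1/2}).$$

Subtract the expansion of $\psi(\hat\eta_n)$, and apply the Lindeberg theorem to $n^{-1/2}\sum(\omega_j-1)\varphi(X_j)$ given the data. □

PROOF OF THEOREM 5.4. For $\beta>1$ and $p,p'\ge0$, we have

$$|p'^\beta-p^\beta-\beta p^{\beta-1}(p'-p)|\le|p'-p|^\beta .$$

Summing over atoms shows that $J_\beta$ is $\beta$-smooth, with uncentered derivative $\beta G\{v\}^{\beta-1}$. This gives (S$_\beta$). The function $J_1$ is Lipschitz.

The second sample identifies $G$, and its score is $h$. If $G_0$ is nondegenerate, the first sample then identifies $\theta$, and its score in the direction $(t,0)$ vanishes only for $t=0$. So (ID) and (NS) hold.

(a) The change of parameter $\vartheta=\theta+J_\beta(G)$ embeds (5.1) in the model with weights $e^{\vartheta y}$ and $1$, where $\vartheta\in[-3,4]$. Theorem 5.2 applies to this larger model. With probability tending to one its MLE has $|\vartheta|\le1$, and so belongs to (5.1).

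On that event $(\hat\vartheta_n,\hat G_n)$, with $\hat\vartheta_n=\hat\theta_n+J_\beta(\hat G_n)$, is an MLE in the larger model. Hence $\sqrt n\,\hat\vartheta_n$ is asymptotically centered normal. As $\hat G_n$ is carried by at most $n$ points, Jensen's inequality gives $J_\beta(\hat G_n)\ge n^{1-\beta}$.

(b) We use the following theorem of Jiao, Venkat, Han and Weissman (2015). For $1<\beta<3/2$, the minimax mean squared error for estimating $J_\beta(Q)$ from $n$ draws, over all distributions $Q$ on a countably infinite set, is at least $c(n\log n)^{-2(\beta-1)}$ for large $n$.

Let $\mathbf Q$ be the set of distributions on $\{1,1/2,1/3,\dots\}$, which is complete in total variation. For $Q\in\mathbf Q$, let $G_Q$ be the average of $Q$ and the uniform law, and put $\theta_Q=-J_\beta(G_Q)\in[-1,0]$. At $(\theta_Q,G_Q)$ both samples have law $G_Q$, and (ID) and (NS) hold.

Suppose that $T_n$ were $\sqrt n$-consistent at all these points. Then the sets

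$$
\{Q:\ P_{(\theta_Q,G_Q)}(\sqrt n\,|T_n-\theta_Q|\le M)\ge3/4\text{ for all }n\},\qquad M=1,2,\dots,
$$

would cover $\mathbf Q$. They are closed, because $\theta_Q$ is continuous in $Q$ and the law of the sample is continuous in total variation. By Baire's theorem, one of them contains a ball.

That ball contains all measures $Q=(1-\varepsilon)Q_1+\varepsilon Q'$, for some $\varepsilon>0$ and some finitely supported $Q_1$, with $Q'$ arbitrary on the remaining points. For these measures, $\theta_Q$ equals a known constant minus $(\varepsilon/2)^\beta J_\beta(Q')$. Moreover $n$ records can be simulated from $n$ draws from $Q'$.

Thus $J_\beta(Q')$ can be estimated to within $C/\sqrt n$ with probability at least $3/4$, uniformly in $Q'$. Take the median of such estimates over $\lceil8\log n\rceil$ blocks of data, and truncate it to $[0,1]$. By Hoeffding's inequality its mean squared error is $O(\log n/n)$, and averaging over the simulation does not increase this. Since $2(\beta-1)<1$, this contradicts the quoted theorem. □

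PROOF OF THEOREM 6.1. Take $K(y,di)=a(i,y)\lambda(di)$ and $K(\partial,di)=\lambda(di)$. By (1.2), the model has the form (1.1) with $w(i,\partial,\eta)=e^{-\|\Lambda_i\|}$ and

$$
w(i,y,\eta)=e^{\theta^Tz(i,y)-\|\Lambda_i\|}\sum_{m\ge0}\frac1{m!}\int\sigma_i(y\mid v_1,\dots,v_m)\,d\Lambda_i^m(v).
$$

The term with $m=0$ is $1$, the masses $\|\Lambda_i\|$ are bounded, and the kernels lie in $[0,1]$. So $w$ is bounded away from zero, and termwise expansion as in Example 6.1 gives (S$_2$).

Suppose $P_\eta=P_0$. For $\lambda$-almost every $i$, the probability of $\partial$ determines $\|\Lambda_i\|$, and hence the law of the pool size. Theorem 2.1(a) then determines $\Lambda_i$. Integrating over $i$ shows that $G$ and $G_0$ are equivalent. Therefore

$$(\theta-\theta_0)^Tz(i,y)=-\log\frac{dG}{dG_0}(y)$$

almost everywhere for $a\cdot(\lambda\times G_0)$. By hypothesis only the first coordinates of $\theta$ and $\theta_0$ can differ. So $dG/dG_0$ is constant, and $\eta=\eta_0$. This is (ID).

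Suppose $A(t,h)=0$. Then $h$ is bounded. For almost every $i$, the law of $Y$ given $i$ has zero derivative along $(1+\tau\chi_i)\Lambda_i$, where $\chi_i=t^Tz(i,\cdot)+h$. The outcome $\partial$ gives $\Lambda_i\chi_i=0$, so the law of the pool size is constant along this path. Theorem 2.1(c) then gives $\chi_i=0$ a.e. $\Lambda_i$. Hence $t_2=\dots=t_d=0$ and $h=-t_1$. Since $G_0h=0$, we conclude that $(t,h)=0$. □

## 8. Discussion and further problems

Within the bounded setting studied here, the parallel between Vardi's and Cox's models has a single explanation. In both, the likelihood is a product of point masses and a weight that responds smoothly to small transfers of mass. Together with (ID) and (NS), that structure is enough for efficiency.

PROBLEM 8.1 (Weights that approach zero). Theorem 2.1 covers the largest of a fixed number $m\ge2$ of candidates. Theorem 5.2 does not, because the weakest candidates are almost never seen. What is the best rate for estimating $Gf$ that holds for all regular rules on pools of size $m$?

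PROBLEM 8.2 (Several values per record). Recurrent events and family studies contribute several factors $G\{y\}$ to one record. The cancellation behind (3.2) then needs a substitute. We do not know whether $3/2$ remains the threshold.

PROBLEM 8.3 (Computation). Our theorems concern a global maximizer of (1.6), whose logarithm need not be concave. For regular rules, is there a polynomial-time estimator with the expansion of Theorem 5.2?
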